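# Slowly Varying Couplings for Second-Order Multi-Agent Systems under Unknown Jointly Connected Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks which static couplings stabilize consensus tracking of double integrators under every undirected jointly connected topology, without tuning to the network. The couplings are continuously differentiable, and the Jacobian of the velocity coupling has positive definite symmetric part at the leader's velocity. An exact criterion is proved for radial position couplings, which in dimension one are all odd couplings. Local uniform asymptotic stability holds on all such networks if and only if, at the origin, the position gain tends to zero through positive values and is slowly varying in Karamata's sense. In every dimension, each nonzero odd polynomial gradient coupling is destabilized by some such topology. In contrast, with linear damping, the single coupling $y/\ln(|y|+|y|^{-1})$ achieves almost sure global consensus under every irreducible Markov switching among finitely many undirected graphs with connected union, whatever the size, weights and transition rates. The qualifier "almost sure" cannot be replaced by convergence for all jointly connected signals. Local stability and boundedness are also obtained for integrator chains of any order on directed topologies.

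**Index Terms**—Second-order consensus, jointly connected topology, nonlinear coupling, regular variation, Markov switching.

## I. Introduction

A consensus protocol for multi-agent systems (MASs) is most useful when it can be chosen before the network is known. For single integrators, the standard linear protocol has this property: it converges for any number of agents whenever the topology is jointly connected over bounded intervals [1], [2]. Vehicles, however, have second-order dynamics, and for them joint connectivity alone does not make the linear protocol converge [3].

One remedy is to tune the gains. For a double integrator with intermittent actuation, they are chosen from the excitation parameters [4]. For jointly connected networks they depend on the network size and the switching [5], [6], and for Markov topologies they depend on the graphs and the chain [7]. Another remedy is additional communication, such as exchanged controller states [8] or relayed measurements [9]. With fixed linear gains, stability can be lost merely by enlarging the network [10].

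Zhang, Wang and Wang [11] proposed a third route, based on static polynomial couplings certified by polynomial Lyapunov functions. Their Theorem 2 asserts second-order consensus under every jointly connected topology. However, the Lyapunov function in its proof contains the weights of the active graph and may jump upward at a switch, and Proposition 1 below shows that the assertion fails. Their underlying question remains: can the shape of a static nonlinear coupling replace knowledge of the network, and which shapes do so?

In this article, we study this question for the protocol of [11]. The first two results assume $C^1$ couplings and nondegenerate damping (Assumption 1).

1. Every nonzero odd polynomial gradient coupling is Lyapunov unstable under some undirected jointly connected topology. If it has no linear part, this happens even when every graph is connected and the dwell time is arbitrarily long (Theorem 1).
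2. A radial coupling $\eta(|y|)y/|y|$ gives local uniform asymptotic stability under all undirected jointly connected topologies if and only if $\eta(r)>0$ for small $r>0$, $\eta'(0)=0$, and $\eta(\lambda r)/\eta(r)\to\lambda$ as $r\to0$ for all $\lambda>0$ (Theorem 2).
3. If $\eta$ is positive, the analogous conditions also hold at infinity, and the damping is linear, then consensus is global and almost sure under every undirected Markov topology in the sense of Definition 1 (Theorem 3). No parameter depends on the network.
4. For integrator chains of each order, one static protocol gives local uniform asymptotic stability and bounded errors under all jointly connected topologies, including directed ones (Theorem 4).

The main new tool is a steering lemma. A nonadditive coupling has nonzero circulation around some triangle of positions. A spanning tree that winds repeatedly around this triangle turns the circulation into large velocities of either sign. Thus the coupling must be asymptotically linear, whereas long disconnections force its slope to vanish. Slow variation reconciles the two requirements. The positive results build on known ideas, namely state-scheduled low gain [12] and the combination of local attraction with accessibility under random switching [13].

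Section II gives the model and two lemmas. Section III proves the main results, Section IV presents an example, and Section V concludes.

*Notations*: $|\cdot|$ is the Euclidean norm or its induced matrix norm, and $\otimes$ is the Kronecker product. $Dh$ is the Jacobian of $h$, and $P>0$ means that $P$ is positive definite. A vector written without its agent index is the stack over all followers.

## II. Preliminaries

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. A graph is given by weights $A_{ij}\ge0$, $1\le i\le N$, $0\le j\le N$, with $A_{ii}=0$. It is *undirected* if $A_{ij}=A_{ji}$ for $i,j\ge1$. It is *connected* if every follower is reachable from node $0$ along edges $j\to i$ with $A_{ij}>0$. Its grounded Laplacian $G\in\mathbb R^{N\times N}$ has entries $G_{ii}=\sum_{j=0}^NA_{ij}$ and $G_{ij}=-A_{ij}$. For an undirected graph, $G$ is positive semidefinite, and $G>0$ if the graph is connected.

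A *topology* consists of finitely many graphs and a piecewise constant signal $\sigma(t)$ that selects the active one.

**Definition 1.** A topology is *jointly connected* if there are $T,\tau_0>0$ such that, for every $t\ge0$, the graphs active for a total time of at least $\tau_0$ in $[t,t+T]$ have connected union. It is a *Markov topology* if $\sigma$ is an irreducible continuous-time Markov chain and the union of all the graphs is connected.

Consider followers $\dot z_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$ and a leader with constant velocity $v_0$. The protocol of [11] is
$$u_i=\sum_{j=0}^NA^\sigma_{ij}\big[h_1(z_j-z_i)+h_2(v_j)-h_2(v_i)\big],\tag{1}$$
where $h_1$ is odd. The errors $\omega_i=z_i-z_0$ and $\nu_i=v_i-v_0$ satisfy
$$\dot\omega_i=\nu_i,\qquad \dot\nu_i=-\sum_{j=0}^NA^\sigma_{ij}\big[h_1(\omega_i-\omega_j)+h_2(v_0+\nu_i)-h_2(v_0+\nu_j)\big].\tag{2}$$
Write $X=(\omega,\nu)$, so that consensus means $X(t)\to0$.

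**Definition 2.** For a given $v_0$, protocol (1) is *universally stabilizing* if, for every $N$ and every undirected jointly connected topology, $X=0$ is locally asymptotically stable, uniformly in the initial time. The region of attraction may depend on the topology.

We call $h_1$ *radial* if $h_1(y)=\eta(|y|)y/|y|$ with $\eta\in C^1[0,\infty)$ and $\eta(0)=0$. Such a map is $C^1$, with $Dh_1(0)=\eta'(0)I$. Its Lipschitz constant on the ball of radius $r$ is at most $\max_{[0,r]}|\eta'|$. For $n=1$, every odd $C^1$ map is radial.

For a locally Lipschitz function $W$, let $\mathcal LW$ be its almost everywhere derivative along solutions. In the Markov case, $\mathcal L$ also includes the generator of the chain, so that Dynkin's formula applies [14]. The following lemma collects standard facts on first-order consensus.

**Lemma 1.** Let $K+K^\top>0$. Suppose that the topology is undirected and either jointly connected or Markov, or that it is jointly connected and $K=I$. Then there are $c_0>0$ and a function $U(t,s)$, respectively $U(\sigma,s)$, such that
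$$|s|/c_0\le U\le c_0|s|,\qquad \mathcal LU\le-2|s|+c_0|\Delta|\tag{3}$$
along $\dot s=-(G^\sigma\otimes K)s+\Delta$.

*Proof:* First let $\Delta=0$. For undirected graphs put $S^\sigma=G^\sigma\otimes(K+K^\top)$. Then $\frac{d}{dt}|s|^2=-s^\top S^\sigma s\le0$ and $|\dot s|^2\le c\,s^\top S^\sigma s$. If $|s|^2$ decreases by $J$ over $[t,t+T]$, then $|s(t')-s(t)|^2\le cTJ$ there, and hence
$$\int_t^{t+T}s(t)^\top S^{\sigma(t')}s(t)\,dt'\le c'J.$$
On a window as in Definition 1, the left side is at least $c''|s(t)|^2$. Each such window therefore contracts $|s|$ by a fixed factor. In the Markov case, every unit interval is such a window with conditional probability bounded below.

Thus the transition matrix $\Phi$ decays exponentially, uniformly or in mean square. For directed graphs with $K=I$, the decay is [2, Theorem 1].

Let $P=\int_t^\infty\Phi(t',t)^\top\Phi(t',t)\,dt'$, taking the conditional expectation given $\sigma(t)$ in the Markov case. Then $p_1I\le P\le p_2I$ for some $p_1,p_2>0$, and $\mathcal L(s^\top Ps)=-|s|^2+2s^\top P\Delta$. By concavity of the square root, $U=4\sqrt{p_2\,s^\top Ps}$ satisfies $\mathcal LU\le-2|s|+4p_2|\Delta|$. At $s=0$ this bound is immediate. $\square$

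**Lemma 2** ([15, Theorem 1.5.2]). Let $\eta$ be continuous on $[0,\infty)$ with $\eta(0)=0$. Suppose that, as $r\to0$ or as $r\to\infty$, $\eta(r)$ is eventually positive and $\eta(\lambda r)/\eta(r)\to\lambda$ for every $\lambda>0$. Then the convergence is uniform for $\lambda\in[0,2]$.

The hypothesis says that the gain $\eta(r)/r$ is *slowly varying*.

## III. Main Results

We first identify how switching destroys stability. We then derive the exact criterion, the global result and the higher-order extension.

### A. Instability Caused by Switching

An elementary observation explains why Definition 2 is local.

**Proposition 1.** Let $h_1,h_2$ be locally Lipschitz and $N=1$. There is a jointly connected topology with positive dwell time under which some solution of (2) does not converge to zero. The same holds if $\dot\omega=\nu$ is replaced by $\dot\omega=h_1(\nu)$, as in the error system of [11].

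*Proof:* Write $\dot\omega=f(\nu)$ for either case. We may assume that all solutions converge to zero when the link is always on. Then $h_1$ vanishes only at zero, since otherwise there is a second equilibrium. Hence so does $f$.

With the link on, each solution starting on the unit sphere has $f(\nu)\ne0$ at some time. By compactness, there are $t_1,\delta,R>0$ such that each of them has $|f(\nu)|\ge\delta$ at some time in $[0,t_1]$, and $|\omega|\le R$ throughout $[0,t_1]$.

Start with $|X|=2$ and keep the link on until $X$ reaches the unit sphere. Wait until $|f(\nu)|\ge\delta$, and then disconnect for time $(R+2)/\delta$. Now $|\omega|\ge2$, so the procedure can be repeated forever. The connected intervals have lengths bounded below, because each contains a passage from $|X|=2$ to $|X|=1$. $\square$

For the local theory we use the following assumption.

**Assumption 1.** The maps $h_1,h_2$ are $C^1$, $h_1$ is odd, and $K=Dh_2(v_0)$ satisfies $K+K^\top>0$.

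The first obstruction is a form of parametric resonance.

**Lemma 3.** Under Assumption 1, if $Dh_1(0)$ has a nonzero eigenvalue, then $X=0$ is unstable for one follower with a suitable periodic link.

*Proof:* Let the link be on for time $\theta$ and off for time $T$. Let $(M_{ab})_{a,b=1,2}$ be the blocks of the linearized flow over the connected interval. Since $M_{21}=-\theta Dh_1(0)+O(\theta^2)$, we can fix $\theta$ such that $M_{21}$ has a nonzero eigenvalue. The linearized period map, divided by $T$, is
$$\frac1T\begin{bmatrix}I&TI\\0&I\end{bmatrix}\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\longrightarrow\begin{bmatrix}M_{21}&M_{22}\\0&0\end{bmatrix}\quad(T\to\infty).$$
For large $T$ the linearized period map therefore has spectral radius greater than one. $\square$

The second obstruction needs many agents. Take $k$ triangles $(0,a_l,b_l)$ in $\mathbb R^n$, possibly degenerate, and an integer $m$. Divide $N=12km$ followers into two *teams*. Each team has two *chains* for each triangle. A chain consists of $m$ blocks of three followers, who are assigned the *sites* $a_l,b_l,0$. Let $p_i$ be the site of agent $i$, with $p_0=0$.

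A chain is wired *forward* if it forms a path from the leader through its successive blocks, visiting each block in the order $a_l,b_l,0$. It is wired *backward* if the order within each block is $b_l,a_l,0$. In an *admissible tree*, all chains of one team are wired, and each member of the other team is a leaf attached to the end of one of these chains. Edges are undirected and have weight one. Let $\mathscr E$ be the set of pairs that are adjacent in some admissible tree. The sites of such a pair are vertices of a common triangle.

The next lemma says that these trees can make the agents follow slowly moving sites.

**Lemma 4 (steering).** Let Assumption 1 hold, and fix $k$ and $\beta>0$. There are $m$ and positive constants $\tau_*,\delta,B,C,H_0$, independent of $h_1$, such that the following holds for all $\tau\ge\tau_*$ and $0<H\le H_0$.

Let $\Pi$ be the orthogonal projection onto a subspace $E$ containing the sites. Let $g$ be an odd map, with circulations $c_l=g(a_l)+g(b_l-a_l)-g(b_l)$. Suppose that

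- (S1) $|g(p_i-p_j)|\le H$ for $(i,j)\in\mathscr E$, and $\max_l|e^\top K^{-1}c_l|\ge\beta H|e|$ for all $e\in E$;
- (S2) $|\nu(0)|\le BH$ and $|\Pi\omega_i(0)-p_i|\le C\tau H$ for all $i$;
- (S3) $|h_1(y)-g(p_i-p_j)|\le\delta H$ whenever $(i,j)\in\mathscr E$ and $|y-\omega_i(0)+\omega_j(0)|\le2C\tau H$.

Then, for any points $p_i'$ with $|p_i'-p_i|\le\tau H$, there are four admissible trees, each active for time $\tau$, such that $|\omega(t)-\omega(0)|\le C\tau H$ on $[0,4\tau]$ and
$$|\nu(4\tau)|\le BH,\qquad|\Pi\omega_i(4\tau)-p_i'|\le C\tau H.\tag{4}$$

*Proof:* Put $\kappa=|K^{-1}|$ and choose $m$ with $2m\beta\ge10+5\kappa$. This fixes $N$. Let $\mu>0$ be a common lower bound for the eigenvalues of the symmetric parts of $G\otimes K$ over all admissible trees. Set
$$B=\kappa N^{3/2}+2,\quad C=(12B+1)^2,\quad\delta=\frac{\mu}{2N^{3/2}},\quad\tau_*=\frac{2B}{\mu}.$$
Choose $H_0$ such that, for $H\le H_0$ and $|x|,|x'|\le3BH$,
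$$|h_2(v_0+x)-h_2(v_0+x')-K(x-x')|\le\delta H.\tag{5}$$

*Step 1: motion on one tree.* Define nominal velocities by $w_0=0$ and $Kw_i=Kw_j-g(p_i-p_j)$, where $j$ is the parent of $i$. Then $|w|\le(B-2)H$. Since $g$ is odd, $K(w_i-w_j)+g(p_i-p_j)=0$ for both orientations of every edge.

As long as $|\nu|\le3BH$ within $[0,4\tau]$, we have $|\omega(t)-\omega(0)|\le12B\tau H\le C\tau H$. So (S3) and (5) give
$$\dot\nu=-(G\otimes K)(\nu-w)+\Delta,\qquad|\Delta|\le2N^{3/2}\delta H=\mu H.$$
If $|\nu|\le BH$ when the tree is activated, then after time $t$,
$$|\nu-w|\le2BHe^{-\mu t}+H.$$
Hence $|\nu|<3BH$ throughout the phase, and $|\nu|\le BH$ at its end. By continuation, these estimates hold through all four phases. Integrating, the displacement in each phase differs from $\tau w$ by at most $2\tau H$.

*Step 2: choice of trees.* Put $e_i=\Pi\omega_i(0)-p_i\in E$. By (S1), choose $\theta_i\in\{\pm c_1,\dots,\pm c_k\}$ with $e_i^\top K^{-1}\theta_i\le-\beta H|e_i|$.

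At the end of a chain, $Kw=-mc_l$ under forward wiring and $Kw=mc_l$ under backward wiring. In the first tree, wire the first team, with one forward and one backward chain for each triangle. In the second tree, reverse all these wirings. In both trees, attach each member $i$ of the other team to an end where $Kw=m\theta_i$. In the last two trees, exchange the roles of the teams.

Over its two phases as a leaf, the values $Kw_i$ of agent $i$ add up to $2m\theta_i-2g(p_i)$. Over its two phases in a chain, the multiples of $c_l$ cancel and at most three values of $g$ remain. Thus the four nominal velocities of agent $i$ sum to within $5\kappa H$ of $2mK^{-1}\theta_i$. By Step 1, $D_i=\omega_i(4\tau)-\omega_i(0)$ satisfies
$$e_i^\top D_i\le(-2m\beta+5\kappa+8)\tau H|e_i|\le-2\tau H|e_i|.$$

*Step 3: the new error.* This error is $e_i+f_i$ with $f_i=\Pi D_i-(p_i'-p_i)$. We have $e_i^\top f_i\le-\tau H|e_i|$ and $|f_i|\le\sqrt C\,\tau H$, so
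$$|e_i+f_i|^2\le|e_i|^2-2\tau H|e_i|+C\tau^2H^2.$$
The right side is convex in $|e_i|$ and is at most $(C\tau H)^2$ at both ends of $[0,C\tau H]$. This proves (4). $\square$

We apply the lemma first to gradient couplings, the choice suggested in [11, Remark 4].

**Theorem 1.** Let Assumption 1 hold, and let $h_1\not\equiv0$ be the gradient of a polynomial. Then $X=0$ is Lyapunov unstable under some undirected jointly connected topology with positive dwell time. If $Dh_1(0)=0$, all graphs can be taken to be spanning trees, and the dwell time can be arbitrarily long.

*Proof:* If $Dh_1(0)\ne0$, this symmetric matrix has a nonzero eigenvalue and Lemma 3 applies. Otherwise, let $g$ be the lowest-degree homogeneous part of $h_1$, of odd degree $q\ge3$, and let $E$ be the span of its values. The potential of $g$ is constant along $E^\perp$, so $g(y)=g(\Pi y)$.

Choose $\bar a_1,\dots,\bar a_k\in E$ of norm $1/2$ such that the vectors $g(\bar a_l)$ form a basis of $E$. At scale $r$, use the triangles $(0,r\bar a_l,2r\bar a_l)$ and denote the sites by $r\bar p_i$. Put $H=H_1r^q$, where $H_1=\max_{|y|\le1}|g(y)|$. The circulations are $c_l=(2-2^q)r^qg(\bar a_l)$. If $e\in E$ is orthogonal to every $K^{-1}c_l$, then $e^\top K^{-1}e=0$, and so $e=0$. Hence (S1) holds with a constant $\beta$ independent of $r$.

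Fix $\tau\ge\tau_*$. Start from $X=(r_0\bar p,0)$ and apply Lemma 4 repeatedly at the scales
$$r_{j+1}=r_j+\tau H_1r_j^q.$$
Condition (S2) is propagated by (4). Summing the displacements gives $|\omega|\le(\sqrt N+C)r$ when the current scale is $r$. Consequently, the vectors $y$ in (S3) satisfy $|y|=O(r)$ and $|\Pi y-(p_i-p_j)|=O(r^q)$. It follows that
$$h_1(y)-g(p_i-p_j)=O(r^{q+2})+O(r^{2q-1})=o(H),$$
with constants independent of $r_0$.

The iteration therefore continues until the scale exceeds a small number $r_*$ that is independent of $r_0$. At that time $|\omega|\ge r_*-C\tau H_1r_*^q\ge r_*/2$. Thus a finite signal amplifies each sufficiently small state $(r_0\bar p,0)$ to norm at least $r_*/2$.

Finally, we construct a single signal inductively. If it is defined up to time $t_j$, its flow map is a local homeomorphism fixing zero. For small $r_0$, the state $(r_0\bar p,0)$ is therefore reached at $t_j$ from an initial state of norm less than $1/j$. Append the corresponding amplifying signal. The origin is unstable under the resulting topology. $\square$

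### B. An Exact Criterion for Radial Couplings

For a radial coupling, define its size and its additivity defect by
$$H(r)=\max_{[0,r]}|\eta|,\qquad\Gamma(r)=\max_{0\le a\le b\le r}|\eta(a)+\eta(b-a)-\eta(b)|.$$

**Lemma 5.** Let Assumption 1 hold with radial $h_1$, and let $\beta>0$. There are $N,\tau,\Lambda,H_0>0$, independent of $\eta$, with the following property. Suppose that
$$|\eta'|\le\Lambda\text{ on }[0,2r],\qquad0<H(r)\le H_0,\qquad\Gamma(r)\ge\beta H(r).$$
Then some signal that switches among spanning trees at multiples of $\tau$ admits a solution with $|X(0)|\le\sqrt N\,r$ and $\inf_{t\ge0}|X(t)|>0$.

*Proof:* Let $a,b$ attain $\Gamma(r)$, and place a triangle $(0,a,b)$ on each coordinate axis. Take $g=h_1$, $E=\mathbb R^n$ and $H=H(r)$. Then (S1) holds with constant $\beta/(\sqrt n\,|K|)$. Take the corresponding constants from Lemma 4, and put $\tau=\tau_*$ and $\Lambda=\min\{\delta,1,\beta/2\}/(4C\tau)$.

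Under (S2), each $y$ in (S3) lies within $4C\tau H\le r$ of $p_i-p_j$. The Lipschitz bound then gives (S3). Starting from $(p,0)$, we can therefore apply Lemma 4 forever with $p'=p$.

Since $\beta H\le\Gamma(r)\le2\Lambda b$, every agent stays within $2C\tau H\le b/2$ of its site. Some sites have norm $b>0$, which proves the claim. $\square$

**Theorem 2.** Let Assumption 1 hold with radial $h_1$. Protocol (1) is universally stabilizing if and only if

- (C1) $\eta(r)>0$ for all sufficiently small $r>0$;
- (C2) $\eta'(0)=0$;
- (C3) $\eta(\lambda r)/\eta(r)\to\lambda$ as $r\to0$, for every $\lambda>0$.

*Proof:* *Necessity.* Lemma 3 gives (C2). For (C1), consider one permanently connected follower. Each zero of $\eta$ yields an equilibrium, so $\eta$ has a constant nonzero sign for small $r>0$. The energy $\frac12|\nu|^2+\int_0^{|\omega|}\eta$ is nonincreasing near the origin. If the sign were negative, there would be arbitrarily small states with negative energy. These could not both remain near the origin and converge to it.

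Next we show that $\Gamma(r)=o(H(r))$. Otherwise, $\Gamma(r_j)\ge\beta H(r_j)$ for some $\beta>0$ and $r_j\to0$. By (C2), Lemma 5 applies for all large $j$, with the same $N$ and $\tau$. It yields signals $\sigma_j$ and solutions $X_j$ with $X_j(0)\to0$ and $\inf_t|X_j(t)|>0$.

Concatenate initial pieces of these signals, with lengths that are multiples of $\tau$, so that each $\sigma_j$ contributes arbitrarily long pieces. The resulting topology is jointly connected. No neighborhood of zero is attracted uniformly in the initial time, which is a contradiction.

It remains to pass from approximate additivity to approximate linearity, by a doubling argument in the manner of Hyers [16]. Put $f(x)=\eta(x)-x\eta(r)/r$ and $F=\max_{[0,r]}|f|$. The function $f$ has defect $\Gamma=\Gamma(r)$ and vanishes at $r$. Hence
$$2|f(x)|\le F+\Gamma\quad(x\le r/2),\qquad|f(x)|\le|f(r-x)|+\Gamma\quad(x\ge r/2).$$
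Thus $F\le3\Gamma=o(H(r))$. Since $H(r)\le\eta(r)+F$, we get $F=o(\eta(r))$. This proves (C3) for $\lambda\le1$, and taking reciprocals covers $\lambda>1$.

*Sufficiency.* With $r=|\omega|$, define
$$\phi(\omega)=\frac{\eta(r)}r\,\omega,\qquad s=\nu+(I_N\otimes K^{-1})\phi(\omega),\qquad\Theta=\eta(r)+|s|.\tag{6}$$
Then $|\nu|=O(\Theta)$, and (2) gives $\dot s=-(G^\sigma\otimes K)s+\Delta$ with
$$\Delta_i=\sum_{j=0}^NA_{ij}^\sigma\Big[\frac{\eta(r)}r(\omega_i-\omega_j)-h_1(\omega_i-\omega_j)\Big]+K^{-1}\dot\phi_i+o(|\nu|).\tag{7}$$
The last term is the linearization error of $h_2$.

Each bracket has norm $|\lambda\eta(r)-\eta(\lambda r)|$, where $\lambda=|\omega_i-\omega_j|/r\le2$. By Lemma 2, this is $o(\eta(r))$. Also $|\dot\phi|=o(1)|\nu|$ by (C2). Therefore $|\Delta|=o(\Theta)$ as $X\to0$.

Let $\kappa_0>0$ be the least eigenvalue of the symmetric part of $K^{-1}$. From (6), $\dot r\le|s|-\kappa_0\eta(r)$. By (3), the function $W=r+U$ satisfies
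$$\mathcal LW\le-\kappa_0\eta(r)-|s|+c_0|\Delta|\le-(1-o(1))\big(\kappa_0\eta(r)+|s|\big).\tag{8}$$
Near zero, $W$ lies between two positive multiples of $|X|$, and the right side is negative definite, uniformly in time. Lyapunov's theorem [17] completes the proof. $\square$

**Remark 1.** Under Assumption 1, no radial coupling with a Hölder continuous derivative is universally stabilizing. Indeed, (C2) would give $\eta(r)=O(r^{1+\alpha})$ for some $\alpha>0$, whereas (C3) gives $\eta(2^{-j})=2^{-j+o(j)}$.

**Remark 2.** Lowering the gain does not make a nonlinear radial coupling globally convergent. If $\eta$ is not linear, then $\Gamma(r)/H(r)>0$ for some $r$, and this ratio is unchanged when $\eta$ is replaced by $\varepsilon\eta$. By Lemma 5, one family of spanning trees and one dwell time then admit a nonconvergent solution for every sufficiently small $\varepsilon$, with a signal depending on $\varepsilon$.

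### C. Almost Sure Global Consensus

For a global result, we impose the criterion at infinity as well.

**Assumption 2.** The damping is $h_2(v)=v$, and $h_1$ is radial with $\eta>0$ on $(0,\infty)$. Both as $r\to0$ and as $r\to\infty$, we have $\eta'(r)\to0$ and $\eta(\lambda r)/\eta(r)\to\lambda$ for every $\lambda>0$.

Direct differentiation shows that this assumption is met by
$$h_1(y)=\frac{y}{\ln(|y|+|y|^{-1})},\qquad h_1(0)=0.\tag{9}$$

**Theorem 3.** Let Assumption 2 hold, and let $N$ be arbitrary.

(a) Under every undirected jointly connected topology, $X=0$ is locally uniformly asymptotically stable and the solutions are uniformly ultimately bounded.

(b) Under every undirected Markov topology, $X(t)\to0$ almost surely, for every initial state and every initial mode.

*Proof:* The system is globally Lipschitz, and $\kappa_0=1$. Moreover, $\eta(r)\to\infty$ as $r\to\infty$, since $\eta(2r)/\eta(r)\to2$.

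*Step 1: estimate at infinity.* Let $\rho(r)=r\eta(R)/R$ for $r\le R$ and $\rho(r)=\eta(r)$ for $r\ge R$. Use $\rho$ in place of $\eta$ in (6), and call the resulting functions $\phi_R,\Theta_R,W_R$.

The global Lipschitz constant of $\phi_R$ tends to zero as $R\to\infty$. The brackets in (7) are bounded for $r\le R$. By Lemma 2, for $r\ge R$ they are at most $\varepsilon_R\rho(r)$, where $\varepsilon_R\to0$. The last term in (7) is absent. For a fixed large $R$, the first inequality of (8) thus gives, at all states,
$$\mathcal LW_R\le-\tfrac12\Theta_R+C_R\tag{10}$$
for a constant $C_R$. Here $\Theta_R$ is radially unbounded, and $W_R$ lies between two positive multiples of $|X|$. Together with Theorem 2, this proves (a).

In the Markov case, (10) and Dynkin's formula bound $\mathbb E\,t^{-1}\int_0^t\Theta_R$ uniformly for $t\ge1$. Fatou's lemma and the Lipschitz property yield
$$\liminf_{t\to\infty,\ t\in\mathbb N}|X(t)|<\infty\quad\text{almost surely}.\tag{11}$$

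*Step 2: local attraction.* Let $\pi(X,k)$ be the probability of convergence to zero from state $X$ and mode $k$. By Lemma 1, estimate (8) also holds for Markov topologies. So $\mathcal LW\le-\Theta/2$ on a small ball, and $W$ stopped on leaving that ball is a nonnegative supermartingale.

From a sufficiently small concentric ball $\mathcal B$, the exit probability is at most $1/2$. On the event of no exit, almost surely $W$ converges and $\int_0^\infty\Theta<\infty$, so the limit is zero. Hence $\pi\ge1/2$ on $\mathcal B$.

*Step 3: accessibility.* Fix a compact set $\mathcal K$ and an initial mode. Choose a closed walk from that mode that visits all modes along transitions of positive rate. Let $\bar A$ be the average of the weights along the walk. It defines a connected undirected graph.

On this fixed graph, the energy
$$\tfrac12|\nu|^2+\sum_{0\le j<i\le N}\bar A_{ij}\int_0^{|\omega_i-\omega_j|}\eta$$
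is positive definite and radially unbounded. Its derivative is $-\nu^\top(\bar G\otimes I)\nu$. If $\nu\equiv0$, then
$$0=-\omega^\top\dot\nu=\sum_{j<i}\bar A_{ij}\,|\omega_i-\omega_j|\,\eta(|\omega_i-\omega_j|),$$
so $\omega=0$. By LaSalle's principle, the averaged system is globally asymptotically stable. At some time $t_*$ it therefore maps $\mathcal K$ into the interior of $\mathcal B$.

By averaging on a finite interval [17], so does a signal that runs through the walk periodically, with sufficiently short equal holding times. By Gronwall's inequality, the same holds for every signal that differs from this one on a sufficiently small measure of $[0,t_*]$. The chain produces such a signal with positive probability. By Step 2, $\pi$ is bounded away from zero on $\mathcal K$, for all modes.

*Step 4: conclusion.* By the Markov property and Lévy's zero-one law, $\pi(X(t),\sigma(t))$ converges almost surely, along integer times, to the indicator of the event $\{X(t)\to0\}$. By (11) and Step 3, this limit is positive. It therefore equals one. $\square$

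### D. Extension to Higher-Order MASs

Now let $z_i^{(d+1)}=u_i$ and $z_0^{(d+1)}=0$, where $d\ge1$. Write $y_i=(\omega_i,\dot\omega_i,\dots,\omega_i^{(d-1)})$ and $\nu_i=\omega_i^{(d)}$. For $y=(y^0,\dots,y^{d-1})$, define
$$h_\varepsilon(y)=\sum_{k=0}^{d-1}\binom dk\varepsilon^{d-k}y^k,\qquad\ell(r)=\frac1{\sqrt{\ln(r+r^{-1})}},\qquad\ell(0)=0.$$
The following protocol is globally Lipschitz and uses only relative states:
$$u_i=\sum_{j=0}^NA_{ij}^\sigma\big[\nu_j-\nu_i+h_{\ell(|y_j-y_i|)}(y_j-y_i)\big].\tag{12}$$

**Theorem 4.** Under protocol (12), for every $N$ and every jointly connected topology, directed or undirected, the zero error is locally uniformly asymptotically stable and the errors are uniformly ultimately bounded.

*Proof:* Let $Y^k=\omega^{(k)}$ for $k<d$, and let $r=|Y|$. For the local claim put $\varepsilon=\ell(r)$ and let $r\to0$. For boundedness put $\varepsilon=\ell(\max\{r,R\})$ and let $R\to\infty$. In both cases $\varepsilon=o(1)$. Define
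$$\xi^k=\varepsilon^{d-1-k}Y^k,\qquad s=\nu+h_\varepsilon(Y),\qquad\Theta=\varepsilon|\xi|+|s|.$$
Then $h_\varepsilon(Y)=\varepsilon\sum_k\binom dk\xi^k$, $|\nu|=O(\Theta)$, and $\varepsilon^{d-1}r\le|\xi|\le r$.

From $|r\ell'(r)|\le\ell(r)^3$ and $|\dot r|\le r+|\nu|$, we obtain $|\dot\varepsilon|\,|\xi|/\varepsilon\le\varepsilon^2(|\xi|+|\nu|)=o(\Theta)$. Consequently, almost everywhere,
$$\dot\xi=\varepsilon M\xi+(0,\dots,0,s)+o(\Theta),\qquad\frac d{dt}h_\varepsilon(Y)=o(\Theta),$$
where $M$ is the block companion matrix of $(\lambda+1)^d$.

Next we compare the gain on an edge with $\varepsilon$, assuming $r\ge R$ in the boundedness case. Let $y=y_i-y_j$, so that $|y^k|\le2|Y^k|$.

- If $|y|\ge\varepsilon^{d+1}r$, then $|\ln(|y|/r)|=O(\ln|\ln r|)$. Hence $\ell(|y|)/\varepsilon\to1$ uniformly.
- If $|y|<\varepsilon^{d+1}r$, then both $h_{\ell(|y|)}(y)$ and $h_\varepsilon(y)$ are $O(\varepsilon^{d+1}r)$, because $\ell$ is bounded.

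In either case, $h_{\ell(|y|)}(y)-h_\varepsilon(y)=o(\varepsilon|\xi|)$. Thus $\dot s=-(G^\sigma\otimes I)s+\Delta$ with $|\Delta|=o(\Theta)$. In the boundedness case, the region $r\le R$ adds a constant to this bound.

Let $Q>0$ solve $M^\top Q+QM=-I$. Then
$$\frac d{dt}\sqrt{\xi^\top Q\xi}\le-c_1\varepsilon|\xi|+c_2|s|+o(\Theta)$$
for some $c_1,c_2>0$. By Lemma 1, the function $W=\sqrt{\xi^\top Q\xi}+c_2U$ satisfies $\dot W\le-c_3\Theta$ near zero, with $c_3>0$. In the boundedness case it satisfies $\dot W\le-c_3\Theta+C_R$ everywhere.

The function $W$ is comparable to $|\xi|+|s|$. Both this sum and $\Theta$ are continuous and positive definite in $(Y,\nu)$. In the boundedness case they are radially unbounded, since $\ell(r)^dr\to\infty$. Both claims now follow from the standard Lyapunov theorems [17]. $\square$

**Remark 3.** For order at least three, every fixed-gain linear protocol of this type loses stability on sufficiently large fixed undirected graphs with bounded degrees and weights [10, Theorem 3.3]. Protocol (12) retains local stability and boundedness. Global convergence is not claimed.

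## IV. Example

We compare linear and logarithmic couplings analytically, for one scalar follower with an unreliable link.

Let $h_1(y)=k_1y$ and $h_2(v)=k_2v$ with arbitrary $k_1,k_2>0$, and give the link the weight $4k_1/k_2^2$. After rescaling time, the connected dynamics are $\ddot\omega=-\omega-2\dot\omega$. Let the link be alternately off for time $T\xi$ and on for time $\theta$. Here $\xi$ and $\theta$ are independent exponential variables of mean one, drawn afresh in each cycle. This is a Markov topology.

Let $(\omega,\nu)$ be the state at the beginning of a cycle. From a nonzero initial state, $\nu\ne0$ almost surely after the first connection. The velocity at the end of the cycle is
$$\nu^+=-\theta e^{-\theta}(\omega+T\xi\nu)+(1-\theta)e^{-\theta}\nu=-T\theta e^{-\theta}(\xi+b)\,\nu,$$
where $b$ does not depend on $\xi$. We have $\mathbb E(\theta e^{-\theta})^{-1/2}=\sqrt{2\pi}$. Since the density of $\xi$ is at most one, $\mathbb E|\xi+b|^{-1/2}\le2\sqrt2$ for every $b$. Therefore
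$$\mathbb E\big[\,|\nu^+|^{-1/2}\mid\omega,\nu\,\big]\le4\sqrt{\pi/T}\;|\nu|^{-1/2}.$$
For $T>16\pi$, the values $|\nu|^{-1/2}$ are almost surely summable over the cycles. So every choice of positive linear gains diverges almost surely under some Markov topology.

With the coupling (9) and $h_2(v)=v$, Theorem 3 gives almost sure convergence for every $T$ and every link weight. The same coupling also has an asymptotic rate bound that does not depend on the network. Under any undirected jointly connected topology, (C2) gives $\eta(W)\le\eta(|\omega|)+o(1)|s|$ near zero. Hence (8) yields $\dot W\le-(1-o(1))W/\ln(1/W)$, and every convergent solution satisfies
$$|X(t)|\le\exp\big(-(1-o(1))\sqrt{2t}\,\big).$$

## V. Conclusion

For $C^1$ radial position couplings with nondegenerate damping, we proved that local uniform asymptotic stability under all undirected jointly connected topologies is equivalent to a positive, vanishing and slowly varying gain at the origin. Polynomial gradient couplings never have this stability property. With linear damping, one logarithmic coupling achieves almost sure global consensus under all undirected Markov topologies, without memory, additional communication or knowledge of the network.

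The region of attraction and the ultimate bound depend on the network, and our proof gives no useful bound on the random transient. Estimating these quantities, and extending the exact criterion to nonradial couplings, are left for future work.
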